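# Arrival Neutrality When Applicants Compare Notes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the *arrival neutrality* of Ikegami (2026) can be strengthened when an applicant knows the characteristics and treatment decisions of $d$ others. Applicants are independent, arrive in a fixed but unknown order, and have known eligibility probabilities summing to at most the number of slots, $k$. A positive common treatment probability that survives such knowledge can be guaranteed if and only if $d<k$. For $d\ge1$ and $k/d\to\infty$, the best guarantee falls short of one by $(1+o(1))\sqrt{\lceil d/2\rceil\log(k/d)/k}$. The lower bound holds even offline, and a sequential rule attains it. If only the others' characteristics are known, the shortfall has order $\sqrt{d/k}$ for $1\le d\le k$.

Keywords: arrival neutrality; capacity constraints; online contention resolution; limited independence; treatment choice.

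## 1 Introduction

A program that fills its slots as applications come in may want to promise all eligible applicants the same chance of treatment. Ikegami (2026) calls this promise arrival neutrality and implements it with the conservative magician of Alaei (2012). With $k$ slots and at most $k$ eligible applicants in expectation, the common probability is at least $1-(k+3)^{-1/2}$. A large program therefore gives up little welfare to keep the promise.

The promise is addressed to an applicant who knows nothing about anyone else. A job seeker may, however, have heard that an eligible neighbor was refused last week, which is evidence that slots are running short. Ikegami observes that the promise cannot be kept given the entire history, because the history may show that no slot remains. This leaves open the range between knowing nothing and knowing everything.

We require that an eligible applicant's treatment probability stay the same when she learns the characteristics and treatment decisions of any $d$ specified applicants. Section 2 calls this *neutrality of order $d$*. It holds exactly when no specified group of $d+1$ applicants can distinguish the program from an independent lottery with no cap.

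Section 3 determines, asymptotically, the best probability $\Gamma_{k,d}(k)$ that can be guaranteed. For $d\ge1$ and $k/d\to\infty$,

$$1-\Gamma_{k,d}(k)\sim\sqrt{\frac{\lceil d/2\rceil\,\log(k/d)}{k}}.$$

Knowledge of one other applicant thus rules out the magician's $k^{-1/2}$ rate. Knowledge of a second costs nothing more to first order, and a third multiplies the loss by $\sqrt2$. The lower bound is a short moment argument. Most of the work lies in attaining it sequentially, with exact neutrality and arbitrary eligibility probabilities.

Section 4 turns this result into a sharp worst-case welfare bound. Section 5 shows that the logarithm disappears when applicants learn only one another's characteristics.

**Related literature.** For $d=0$, the optimal guarantee is characterized by Jiang et al. (2025) and, for any bound on the expected number eligible, by Ikegami (2026). Arsenis and Kleinberg (2022) study fairness across identities and arrival times, and Aminian et al. (2026) make the law of the selected set independent of the order. Neither requires decisions to be independent of one another. Gupta et al. (2024) assume limited independence of the inputs, whereas we require it of the outputs. We know of no earlier analysis of the case $d\ge1$.

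The rate $\sqrt{\log k/k}$ is familiar from a lottery that stops when capacity is reached (Hajiaghayi et al., 2007). That rule is not neutral. Dinev and Weinberg (2023) show that the same rate is optimal against an adversary who orders arrivals after seeing all randomness. Our lower bound needs only identical applicants in a fixed order.

Moment bounds and polynomial duality are standard tools for limited independence (Schmidt et al., 1995; Benjamini et al., 2012). The closest technical precedent is O'Donnell and Zhao (2018), who use duality and hypercontractivity to repair almost independent unbiased bits. We borrow the idea of repair by duality. Our repair must be sequential, leave eligibility untouched, and respect capacity however small the eligibility probabilities are. We therefore replace hypercontractivity with a change-of-measure inequality whose constants do not depend on those probabilities. Its proof uses polynomial extrapolation in a noise parameter, as in Eskenazis and Ivanisvili (2020).

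## 2 Setting

### 2.1 Applicants and implementation rules

We use the model of Ikegami (2026) with the eligibility rule held fixed. Applicants $i=1,\dots,n$ have independent covariates $X_i$, which determine eligibility indicators $Z_i\in\{0,1\}$. The *label* $p_i=\mathbb P(Z_i=1)$ is revealed on arrival. The sequence of covariate distributions is fixed in advance, and the program knows a bound $\sum_ip_i\le B$.

An *implementation rule* chooses treatment $A_i\in\{0,1\}$ from the information available at arrival and independent randomization. It must satisfy $A_i\le Z_i$ and $\sum_iA_i\le k$ on every realization. Write $W_i=\sum_{j<i}A_j$. We call $(X_i,A_i)$ the applicant's *record* and $\omega_i=(Z_i,A_i)$ her *status*.

### 2.2 Neutrality of higher order

**Definition 1.** A rule is *neutral of order $d$ at level $\gamma$* if, for every $i$ and every fixed set $T$ of at most $d$ other applicants,

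$$\mathbb P\big(A_i=1\mid X_i,\ (X_j,A_j)_{j\in T}\big)=\gamma Z_i\quad\text{almost surely}.\tag{1}$$

Let $\Gamma_{k,d}(B)$ be the supremum of the levels that a single rule attains on all finite sequences with $\sum_ip_i\le B$.

Order zero is arrival neutrality, and $\Gamma_{k,0}$ is Ikegami's guarantee curve. The *$\gamma$-lottery* ignores capacity and treats each eligible applicant independently with probability $\gamma$.

A *gate rule* treats an eligible applicant $i$ with a probability $g_i$ determined by the labels so far, earlier statuses, and independent randomization. A function has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. The following lemma is proved in Appendix A.

**Lemma 1 (Comparison with a lottery).**

*(i) A rule, sequential or not, is neutral of order $d$ at level $\gamma$ if and only if any $d+1$ or fewer records have the same joint law as under the $\gamma$-lottery.*

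*(ii) A gate rule has this property if $\mathbb E[(g_i-\gamma)q]=0$ for every $i$ and every function $q$ of $\omega_1,\dots,\omega_{i-1}$ of degree at most $d$.*

Order one therefore also matters for program evaluation. Under it, any sum of functions of individual records has exactly the mean and variance it would have under independent assignment.

## 3 The guarantee curve

We first identify the orders at which a positive guarantee exists, and then its size. Proofs are in Appendix B.

### 3.1 How much an applicant may know

**Proposition 1 (Feasible orders).** *For $k\ge1$ and $B>0$, $\Gamma_{k,d}(B)>0$ if and only if $d<k$.*

**Theorem 1 (Sharp guarantee).** *Consider a sequence of triples $(k,d,B)$ with $d\ge1$, $B\ge k$, and $k/d\to\infty$, such that*

$$\frac{\log\{k/(B-k+\sqrt{dk})\}}{\log(k/d)}\to a\in(0,\tfrac12].\tag{2}$$

*Then*

$$k-B\,\Gamma_{k,d}(B)\sim\sqrt{2a\,\lceil d/2\rceil\,k\log(k/d)}.$$

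*In particular, $B=k$ gives $a=1/2$ and $1-\Gamma_{k,d}(k)\sim\sqrt{\lceil d/2\rceil\log(k/d)/k}$. The same formulas hold if the program may see all applicants before deciding.*

The quantity $k-B\gamma$ is the expected number of idle slots when the labels sum to $B$. At order zero it can be kept below $\sqrt k$ for every $B\ge k$ (Ikegami, 2026, Theorem 1 and Proposition B.2). At higher orders, broadening eligibility within the range (2) changes only the constant in front of the logarithm.

The lower bound comes from counting refusals. Under a lottery with $\gamma$ near one, the number of eligible applicants refused varies little. Under a cap, it must absorb every unusually large eligible pool. The two counts can have the same moments only if the program leaves enough room for such pools.

The magician's dependence between applicants is not negligible. Take any rule that is arrival-neutral at a level of at least $1-c/\sqrt k$, for a fixed $c>0$, with $n\ge2k$ labels equal to $k/n$. Let $N$ count the eligible applicants and $R$ those refused. For large $k$, the central limit theorem gives

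$$\operatorname{Var}R\ge\mathbb E(N-k-c\sqrt k)_+^2\ge c'k,$$

whereas $\mathbb ER\le c\sqrt k$. For some pair of applicants, the refusal of one therefore multiplies the other's probability of refusal by a factor bounded away from one.

### 3.2 A rule that attains the bound

The rule watches the excess use of slots, $D_t=\sum_{j\le t}(A_j-\gamma p_j)$. An *alarm* sounds at $\tau=\min\{t:D_t\ge x\}$, where $x$ is slightly less than the expected number of idle slots. Independent coins occasionally trigger a *decoy* at a time $\tau'$. Either time may be infinite. For small numbers $u<w$, the gate is

$$g_i=\begin{cases}\gamma+e_i(\omega_1,\dots,\omega_{i-1}),& i\le\min\{\tau,\tau'\},\\ \gamma+u,&\tau'<i\le\tau,\\ \gamma-w,&\tau<i,\ W_i<k,\\ 0,&W_i\ge k.\end{cases}\tag{3}$$

The alarm makes exhaustion very unlikely, but it creates dependence among later decisions. For even $d$, the leading dependence among $d+1$ decisions is proportional to the odd power $(-w)^{d+1}$. Decoys move the gate in the opposite direction, and their frequency is chosen to cancel this term exactly. This is why orders $2m-1$ and $2m$ have the same leading cost. The small corrections $e_i$ remove what remains.

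Each $e_i$ solves a finite linear feasibility problem that uses only earlier labels. That problem can be exponentially large, and we make no claim of computational efficiency.

## 4 The price of higher-order neutrality

Ikegami's planner chooses an eligibility rule $h$. It has a largest expected number eligible, $B(h)$, and a smallest expected gain from treating them all, $J(h)$. Neutrality at level $\gamma$ yields welfare $\gamma J(h)$ (Ikegami, 2026, Lemma 1).

Let $V^{\rm exp}$ and $V^{\rm cap}$ denote optimal welfare under expected and exact capacity. Let $V^{(d)}$ denote the optimum when neutrality of order $d$ is added to exact capacity. Appendix C proves the following result.

**Corollary 1 (Worst-case welfare loss).** *Consider programs in which some candidate rule has $B(h)\le k$ and $J(h)=V^{\rm exp}>0$. For $d\ge1$ and $k/d\to\infty$, the supremum over these programs satisfies*

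$$\sup\Big(1-\frac{V^{(d)}}{V^{\rm exp}}\Big)\sim\sqrt{\frac{\lceil d/2\rceil\log(k/d)}{k}}.$$

*This loss is attained asymptotically by programs with identically distributed applicants and $V^{\rm cap}/V^{\rm exp}\ge1-1/(2\sqrt k)$.*

The hypothesis is that of Ikegami's Proposition 1. In these examples, the entire leading term is a price of neutrality, and the price of the cap is of smaller order.

The learning guarantee is unaffected. The regret bound in Ikegami's Theorem 4 uses only that each candidate has a known multiplier in $[0,1]$. It therefore applies when the multipliers are levels attainable at order $d$.

## 5 Knowledge of characteristics alone

An applicant may know who else applied without knowing how they fared. Define $\Gamma^X_{k,d}(B)$ as in Definition 1, with the decisions $A_j$ removed from the conditioning in (1).

**Theorem 2 (Guarantee given others' characteristics).** *There are absolute constants $c_1,c_2>0$ such that, for all $1\le d\le k$,*

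$$c_1\sqrt{d/k}\le1-\Gamma^X_{k,d}(k)\le c_2\sqrt{d/k}.$$

The proof is in Appendix D. For fixed $d$ the magician's rate survives, so the logarithm in Theorem 1 is the cost of disclosing decisions.

## 6 Conclusion

With known eligibility probabilities summing to at most $k$, arrival neutrality can withstand knowledge of $d$ other records at vanishing worst-case cost exactly when $d=o(k)$. Even one record makes that cost larger in order than the magician's. It remains open whether a polynomial-time rule attains the constant in Theorem 1, and what the best guarantee is when $d$ is proportional to $k$.

## A Proof for Section 2

*Proof of Lemma 1.* (i) The lottery satisfies (1), which involves at most $d+1$ records. Conversely, suppose (1) holds and $|U|\le d+1$. Given $(X_j)_{j\in U}$, each $A_i$ with $i\in U$ is Bernoulli$(\gamma Z_i)$ and independent of the vector of the other decisions in $U$. These decisions are therefore conditionally independent, as under the lottery.

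(ii) The condition says that $g_i$ has conditional mean $\gamma$ given any $d$ earlier statuses. Since $Z_i$ is independent of the past, $\omega_i$ has its lottery law given those statuses. Induction on the largest index gives the lottery law for any $d+1$ statuses. The rule uses covariates only through eligibility. Given all statuses, the covariates are thus independent with the laws of $X_j$ given $Z_j$, as under the lottery. $\square$

Cancelling each treatment independently with a fixed probability preserves the property in (i). Hence every level below an attainable level is attainable.

## B Proofs for Section 3

In B.1 and B.3, fix a constant $c>0$ and write

$$m=\lceil d/2\rceil,\quad\lambda=\log(k/d),\quad s=c\sqrt{mk\lambda},\quad\gamma=\frac{k-s}{B},\quad\rho=1-\gamma.$$

Condition (2) gives

$$B\sim k,\qquad\sqrt k\ll s\ll k,\qquad\rho=e^{-(a+o(1))\lambda}.\tag{B.1}$$

We show that, far enough along the sequence, $\gamma$ is unattainable offline if $c<\sqrt{2a}$ and attainable sequentially if $c>\sqrt{2a}$. This proves Theorem 1.

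### B.1 The lower bound

Let $c<\sqrt{2a}$, and choose $\eta>0$ with $(1+\eta)c<\sqrt{2a}$. Suppose a rule attains $\gamma$ on $n$ labels equal to $B/n$. Let $N=\sum_jZ_j$ and $R=\sum_j(Z_j-A_j)$. Then $r:=\mathbb ER=\rho B=B-k+s$, which is eventually at least $m$.

Since $2m\le d+1$, Lemma 1 shows that the $2m$th central moment of $R$ equals that of a binomial variable $R'$ with mean $r$. For $\theta=\sqrt{m/r}\le1$, we have $\mathbb Ee^{\pm\theta(R'-r)}\le e^{r\theta^2}=e^m$. The inequality $y^{2m}\le\{2m/(e\theta)\}^{2m}e^{\theta|y|}$ then gives

$$\mathbb E(R-r)^{2m}\le2(2mr)^m.$$

Capacity implies $R\ge N-k$, that is, $R-r\ge N-B-s$. By Markov's inequality and (B.1),

$$\mathbb P\{N\ge B+(1+\eta)s\}\le2\Big(\frac{2mr}{\eta^2s^2}\Big)^m=e^{-(a+o(1))m\lambda}.\tag{B.2}$$

As $n\to\infty$, $N$ converges in law to Poisson$(B)$. For $\sqrt B\ll y\ll B$, summing Stirling's formula over the $\lfloor\sqrt B\rfloor$ integers following $B+y$ gives

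$$\mathbb P\{\mathrm{Poisson}(B)\ge B+y\}\ge e^{-(1+o(1))y^2/(2B)}.$$

At $y=(1+\eta)s$, the right side is $\exp[-\{(1+\eta)^2c^2/2+o(1)\}m\lambda]$. Far enough along the sequence, this contradicts (B.2) for all sufficiently large $n$. $\square$

### B.2 A change-of-measure inequality

Let $d\ge1$, and let $\mu=\bigotimes_j\mu_j$ be a product law on a finite space, with null states deleted. Write $\|q\|=\mathbb E_\mu|q|$. A sequence $f=(f_j)$ is *adapted* if $f_j$ depends only on $\omega_1,\dots,\omega_j$. The notation $\mu_j(f_j)$ integrates out $\omega_j$ alone. Define the norm

$$[f]=\max\Big\{\max_{j,\omega}|f_j|,\ \Big(\frac1d\sum_j\max_\omega\mu_j(f_j^2)\Big)^{1/2}\Big\}.$$

If $\phi$ is adapted, $\phi_j\ge-1$, and $\mu_j(\phi_j)=0$, then $L=\prod_j(1+\phi_j)$ is the density of a law $\nu$ relative to $\mu$. We call $\phi$ its *increments*.

**Lemma B.1 (Change of measure).** *There is an absolute constant $C\ge1$ with the following properties. Let $q$ have degree at most $d$, let $\nu$ have increments $\phi$, and let $\Lambda\ge\max\{1,[\phi]\}$.*

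*(i) $\mathbb E_\nu|q|\le(C\Lambda)^d\|q\|$.*

*(ii) If $f$ is adapted, $|f_j|\le1$, and $[f]\le\Lambda$, then, with $z_j=\mu_j\{(1+\phi_j)e^{f_j}\}$,*

$$\mathbb E_\nu\Big[|q|\prod_j\frac{e^{f_j}}{z_j}\Big]\le(C\Lambda)^d\|q\|.$$

*(iii) If $|\phi_j|\le1/2$ and $[\phi]\le2$, then $\mathbb E_\nu|q|\ge C^{-d}\|q\|$.*

We use two classical facts about a real polynomial of degree at most $d$ that is bounded by one in absolute value on $[-1,1]$. Its absolute value at $y\ge1$ is at most $(2y)^d$, and its coefficients are at most $3^d$ in absolute value.

*Proof.* Let $\Psi(\Lambda)<\infty$ be the supremum of $\mathbb E_\nu|q|$ over increments with $[\phi]\le\Lambda$.

*Step 1: extrapolation.* Draw $\omega\sim\nu$. Form $\omega^t$ by independently keeping each coordinate with probability $t<1$ and otherwise redrawing it from $\mu_j$. The law of $\omega^t$ has increments

$$\phi^t_j(y_1,\dots,y_j)=t\,\mathbb E\big[\phi_j(\omega_{<j},y_j)\mid\omega^t_{<j}=y_{<j}\big].$$

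Jensen's inequality gives $[\phi^t]\le t\Lambda$. The function $t\mapsto\mathbb E[\operatorname{sgn}q(\omega)\,q(\omega^t)]$ is a polynomial of degree at most $d$. It is bounded in absolute value by $\Psi(1)$ on $[0,1/\Lambda]$ and equals $\mathbb E_\nu|q|$ at $t=1$. Hence

$$\Psi(\Lambda)\le(4\Lambda)^d\,\Psi(1).\tag{B.3}$$

*Step 2: bounding $\Psi(1)$.* Suppose $[\phi]\le1$, and put $v_j=\mu_j(\phi_j^2)$. Then

$$(1+\phi_j)^2=(1+v_j)(1+\phi_j'),\qquad\phi_j'=\frac{2\phi_j+\phi_j^2-v_j}{1+v_j}.$$

These $\phi'_j$ are increments. They satisfy $[\phi']\le3$, because $|\phi_j^2-v_j|\le1$ and $\mu_j\{(\phi_j^2-v_j)^2\}\le v_j$. Also $\prod_j(1+v_j)\le e^d$. By Cauchy–Schwarz and (B.3),

$$(\mathbb E_\mu[|q|L])^2\le\|q\|\,\mathbb E_\mu[|q|L^2]\le\|q\|\,e^d\,\Psi(3)\le(12e)^d\|q\|\,\Psi(1).$$

Taking the supremum gives $\Psi(1)\le(12e)^d\|q\|$. With (B.3), this proves (i).

*Step 3: tilting.* Put $\psi_j=(1+\phi_j)e^{f_j}-1$. Then $|\psi_j|\le e(|\phi_j|+|f_j|)$, so $[\psi]\le2e\Lambda$. The law $\nu\prod_j(e^{f_j}/z_j)$ has increments $\{\psi_j-\mu_j(\psi_j)\}/z_j$. Their norm is at most $4e^2\Lambda$, since $z_j\ge1/e$. Part (i) gives (ii) after enlarging $C$.

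*Step 4: the reverse inequality.* Apply (ii) under $\mu$ with $f_j=-\log(1+\phi_j)$. Here $|f_j|\le2|\phi_j|$ and $z_j\le1+2\mu_j(\phi_j^2)$. Thus $\mathbb E_\mu[|q|/L]\le(4e^8C)^d\|q\|$. Now use $\|q\|^2\le\mathbb E_\mu[|q|L]\,\mathbb E_\mu[|q|/L]$ and enlarge $C$ again. $\square$

### B.3 The construction

Replacing an odd $d$ by $d+1$ leaves $m$ and $a$ unchanged and changes $\lambda$ by at most $\log2$. We may therefore assume $d=2m$. Let $\sqrt{2a}<b<c$, and set

$$x=b\sqrt{mk\lambda},\quad u=\sqrt{d/k},\quad w=\lambda u,\quad u_0=u\sqrt\rho,\quad\epsilon=e^{-b^2m\lambda/2}.$$

All statements below hold far enough along the sequence. In particular, $u_0\le u\le\rho\le1/4$, $u\le w\le1/2$, and $x+1<s$.

We write $y\lesssim y'$ for $y\le e^{o(d\lambda)}y'$, where the $o(d\lambda)$ term depends only on $k,d,B,b,c$. Such bounds are uniform over labels, positions, and functions $q$. They absorb factors such as $C^d$ and $\lambda^{d+1}$. By (B.1),

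$$\epsilon\rho^{-m}=\exp\{-(b^2/2-a+o(1))m\lambda\}.\tag{B.4}$$

Fix a position $i$, and let $\mu$ be the lottery law of $\omega_1,\dots,\omega_{i-1}$. A *gate law* is the law of these statuses under gates $g_j(\omega_{<j})\in[0,1]$, with no cap imposed beyond what the gates themselves enforce. Its increments are

$$\phi_j=(g_j-\gamma)\xi_j,\qquad\xi_j=\frac{Z_j(A_j-\gamma)}{\gamma\rho}.$$

We have $|\xi_j|\le1/\rho\le1/u_0$, $\mu_j(\xi_j)=0$, and $\mu_j(\xi_j^2)=p_j/(\gamma\rho)$. Consequently,

$$|g_j-\gamma|\le\Delta\text{ for all }j\quad\Longrightarrow\quad[\phi]\le2\Delta/u_0.\tag{B.5}$$

**Lemma B.2 (Alarm and exhaustion).** *Let $\nu$ be a gate law whose gates are within $\Delta$ of $\gamma$, where $u_0\le\Delta\le1$. Let $q$ have degree at most $d$ and $\|q\|=1$.*

*(i) If $g_j\le\gamma+u$ whenever $j\le\tau$, then $\mathbb E_\nu[|q|;\tau<i]\lesssim\epsilon(\Delta/u_0)^d$.*

*(ii) If $g_j\le\gamma-w$ whenever $j>\tau$, then $\mathbb E_\nu[|q|;W_i\ge k]\le\exp(-c'd\lambda^{3/2})$, where $c'>0$ depends only on $b$ and $c$.*

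*Proof.* (i) Apply Lemma B.1(ii) with $f_j=\theta A_j\mathbf 1\{j\le\tau\}$, where $\theta=x/k\to0$. Since $[f]\le\theta/u=O(\sqrt\lambda)$, we may take $\Lambda=O(\sqrt\lambda)\Delta/u_0$. For $j\le\tau$, $\log z_j\le(\gamma+u)p_j(e^\theta-1)$. On $\{\tau<i\}$, therefore,

$$\log\prod_j\frac{e^{f_j}}{z_j}\ge\theta x-B\{e^\theta-1-\theta+u(e^\theta-1)\}=(1+o(1))\frac{b^2m\lambda}{2},$$

where we used $u=o(\theta)$ and $B\sim k$. The claim follows.

(ii) Let $\zeta$ be the time of the $k$th treatment. If $\zeta<i$, then $D_\zeta\ge k-\gamma B=s$. Since $D_\tau<x+1<s$, this implies $\tau<\zeta$.

Take $f_j=wA_j\mathbf 1\{\tau<j\le\zeta\}$. For $\tau<j\le\zeta$,

$$\log z_j\le(\gamma-w)(w+w^2)p_j\le\gamma wp_j.$$

On $\{\zeta<i\}$, the product in Lemma B.1(ii) is thus at least $e^{w(D_\zeta-D_\tau)}\ge e^{w(s-x-1)}$. The exponent is asymptotic to $(c-b)d\lambda^{3/2}/\sqrt2$. We may take $\Lambda=2/u_0$, for which $(C\Lambda)^d=e^{O(d\lambda)}$. $\square$

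*Proof of attainability in Theorem 1.* We construct the corrections in (3) by induction. The only induction hypothesis used in the estimates is $|e_j|\le u_0$ for $j<i$, so error terms do not accumulate. The four cases in (3) are disjoint, because $W_i\ge k$ implies $\tau<i$.

*Step 1: the decoy.* Let $\nu^0$ be the gate law that always uses $\gamma+e_j$. Generate $\tau'$ by independent coins with

$$\mathbb P(\tau'=t\mid\tau'\ge t)=\lambda^{d+1}\frac{\nu^0(\tau=t)}{\nu^0(\tau>t)},\qquad t<i.$$

The probability at time $t$ depends only on the first $t$ labels and corrections. Lemma B.2(i), with $q=1$, gives $\nu^0(\tau<i)\lesssim\epsilon$. The displayed numbers therefore have sum $\lesssim\epsilon$. They are valid probabilities, and $\mathbb P(\tau'<i)\lesssim\epsilon$.

The rule follows $\nu^0$ until $\min\{\tau,\tau'\}$. Hence, for $t<i$,

$$\mathbb P(\tau'=t<\tau)=\mathbb P(\tau'=t)\,\nu^0(\tau>t)=\lambda^{d+1}\,\mathbb P(\tau=t\le\tau').\tag{B.6}$$

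For $q$ of degree at most $d$, define

$$\mathcal L(q)=\mathbb E[(g_i-\gamma)q;\ \min\{\tau,\tau'\}<i],\qquad\mathcal N(q)=\mathbb E[|q|;\ \min\{\tau,\tau'\}\ge i].$$

Neither quantity involves $e_i$. We will show that $|\mathcal L(q)|\le u_0\mathcal N(q)$. Normalize $\|q\|=1$.

*Step 2: cancellation of the leading term.* Let $\mathbb E^z$ refer to the process that follows the rule until $\min\{\tau,\tau'\}$ and then always uses the gate $\gamma+z$, with no cap. Put

$$F(z)=\mathbb E^z[q;\ \tau\le\tau',\ \tau<i],\qquad G(z)=\mathbb E^z[q;\ \tau'<\tau,\ \tau'<i].$$

Each has the form

$$\sum_{t<i}\mathbb E_\mu\Big[H_t\,q\prod_{t<j<i}(1+z\xi_j)\Big].$$

Here $H_t$ is a function of $\omega_1,\dots,\omega_t$ that does not involve $z$. Its mean is $\mathbb P(\tau=t\le\tau')$ for $F$ and $\mathbb P(\tau'=t<\tau)$ for $G$.

For $U\subseteq\{t+1,\dots,i-1\}$, consider $\mathbb E_\mu[q\prod_{j\in U}\xi_j\mid\omega_1,\dots,\omega_t]$. A summand of $q$ contributes only if it involves every coordinate in $U$. The conditional expectation is therefore zero if $|U|>d$ and constant if $|U|=d$.

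It follows that $F$ and $G$ are polynomials of degree at most $d$, and that their coefficients of $z^d$ depend on $H_t$ only through its mean. Writing $F_l,G_l$ for the coefficients of $z^l$, we obtain from (B.6)

$$G_d=\lambda^{d+1}F_d.\tag{B.7}$$

For $|z|\le u_0$, condition on the decoy coins and use (B.5). Lemma B.2(i) gives $|F(z)|\lesssim\epsilon$. Lemma B.1(i) gives $|G(z)|\le\mathbb P(\tau'<i)(2C)^d\lesssim\epsilon$. The coefficient bound for polynomials yields $|F_l|,|G_l|\lesssim\epsilon u_0^{-l}$.

In $uG(u)-wF(-w)$, the terms with $l=d$ cancel by (B.7), because $d$ is even and $w=\lambda u$. Since $w/u_0=\lambda\rho^{-1/2}$, the remaining terms give

$$|uG(u)-wF(-w)|\lesssim w\epsilon(w/u_0)^{d-1}\lesssim u_0\epsilon\rho^{-m}.\tag{B.8}$$

*Step 3: the remaining histories.* Let $\widetilde{\mathbb E}$ and $\widetilde{\mathcal L}$ refer to rule (3) with its last line changed from $0$ to $\gamma-w$. The two rules assign the same probabilities and gates to histories with $W_i<k$. Applying Lemma B.2(ii) to both, conditionally on the decoy coins, gives

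$$|\mathcal L(q)-\widetilde{\mathcal L}(q)|\le2\exp(-c'd\lambda^{3/2})\le u_0\epsilon\rho^{-m}.$$

Separating the histories in which an alarm follows a decoy gives the identity

$$\widetilde{\mathcal L}(q)=uG(u)-wF(-w)-u\,\mathbb E^u[q;\tau'<\tau<i]-w\,\widetilde{\mathbb E}[q;\tau'<\tau<i].$$

Condition on the decoy coins and apply Lemma B.2(i) with $\Delta=w$. Each of the last two terms has absolute value

$$\lesssim w\,\mathbb P(\tau'<i)\,\epsilon(w/u_0)^d\lesssim w\epsilon^2\rho^{-m}.$$

Moreover $w\epsilon\le w\rho=\lambda\sqrt\rho\,u_0\le u_0$. Together with (B.8), these bounds give

$$|\mathcal L(q)|\lesssim u_0\epsilon\rho^{-m}.\tag{B.9}$$

*Step 4: exact correction.* The increments of $\nu^0$ have norm at most $2$ and are bounded by $u_0/\rho\le1/2$. Lemmas B.1(iii) and B.2(i) imply

$$\mathcal N(q)=\mathbb P(\tau'\ge i)\big\{\mathbb E_{\nu^0}|q|-\mathbb E_{\nu^0}[|q|;\tau<i]\big\}\ge\tfrac12C^{-d}.$$

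Since $b^2/2>a$, (B.4) and (B.9) now give $|\mathcal L(q)|\le u_0\mathcal N(q)$.

By the Hahn–Banach theorem, $-\mathcal L$ extends linearly to all functions of $\omega_1,\dots,\omega_{i-1}$, still bounded by the seminorm $u_0\mathcal N$. On this finite space, the extension has the form

$$q\mapsto\mathbb E[e_iq;\ \min\{\tau,\tau'\}\ge i]\qquad\text{with }|e_i|\le u_0.$$

This choice of $e_i$ uses only earlier labels and continues the induction. It makes $\mathbb E[(g_i-\gamma)q]=0$ for every $q$ of degree at most $d$. Lemma 1(ii) gives neutrality, and the last line of (3) enforces capacity. $\square$

### B.4 Feasible orders

*Proof of Proposition 1.* If $d\ge k$ and $\gamma>0$, take $k+1$ positive labels. By Lemma 1, all $k+1$ applicants are treated with positive probability, which violates capacity.

Conversely, it suffices to consider $d=k-1$. For $k=1$, the magician attains $1/(1+B)$ (Ikegami, 2026, Proposition B.2). For $k\ge2$, take a small $\gamma>0$ and gates $g_j=(\gamma+e_j)\mathbf 1\{W_j<k\}$, with $|e_j|\le\gamma/2$ chosen inductively. Let $\nu^0$ use the gates $\gamma+e_j$ without the stop. Constants below depend only on $k$ and $B$.

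Let $\nu$ be either of these two gate laws. Form $\nu'$ by multiplying each conditional probability of the treated status by $1/\gamma$ and renormalizing. The normalizer at step $j$ lies in $[1,1+2p_j]$. Thus $\nu\le\gamma^ke^{2B}\nu'$ on $\{W_i\ge k\}$.

Relative to the $\gamma$-lottery, the increments of $\nu'$ are bounded by $2/\gamma$ when $Z_j=1$ and by $2p_j$ when $Z_j=0$. Their norm is therefore $O(1/\gamma)$. For $q$ of degree at most $d$, Lemma B.1(i) gives

$$\mathbb E_\nu[|q|;W_i\ge k]=O(\gamma^{k-d})\|q\|=O(\gamma)\|q\|.$$

Hence $\mathcal L(q):=-\gamma\,\mathbb E[q;W_i\ge k]$ is $O(\gamma^2)\|q\|$.

The increments of $\nu^0$ are bounded by $1/2$, and the sum of their maximal conditional variances is $O(\gamma)$. Lemma B.1(iii) gives

$$\mathcal N(q):=\mathbb E[|q|;W_i<k]=\mathbb E_{\nu^0}[|q|;W_i<k]\ge\{C^{-d}-O(\gamma)\}\|q\|.$$

For small $\gamma$, therefore, $|\mathcal L(q)|\le(\gamma/2)\mathcal N(q)$ uniformly in the labels and in $i$. The argument of Step 4 supplies $e_i$. $\square$

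## C Proof for Section 4

*Proof of Corollary 1.* Implementing the stated candidate gives $V^{(d)}\ge\Gamma_{k,d}(k)V^{\rm exp}$, so Theorem 1 bounds the loss from above.

For the converse, take $n\ge2k$ applicants with $X_i\sim\mathrm{Bernoulli}(k/n)$. Let the treatment effect be $1$ when $X_i=1$ and $-1$ otherwise, and allow all four eligibility rules. Only $h(X)=X$ has positive gain, and it satisfies $B(h)=J(h)=V^{\rm exp}=k$. With $N=\sum_iX_i$, first-come-first-served gives

$$V^{\rm cap}\ge\mathbb E\min\{N,k\}=k-\tfrac12\mathbb E|N-k|\ge k-\tfrac12\sqrt k.$$

The ratio $V^{(d)}/k$ is the best level attainable on these equal labels. Appendix B.1 gives the required bound when $n$ is sufficiently large. $\square$

## D Proof for Section 5

*Proof of Theorem 2.* *Step 1: the lower bound.* Take labels $k/n$, and let $N=\sum_jZ_j$. If $Q\ge0$ is a polynomial of degree at most $d$, neutrality given characteristics implies $\mathbb E[A_iQ(N)]=\gamma\,\mathbb E[Z_iQ(N)]$. Summing over $i$ and using capacity gives

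$$\gamma\,\mathbb E[NQ(N)]\le k\,\mathbb EQ(N).$$

Let $n\to\infty$, so that $N$ becomes Poisson$(k)$. Its orthonormal (Charlier) polynomials satisfy

$$yP_l(y)=\sqrt{(l+1)k}\,P_{l+1}(y)+(l+k)P_l(y)+\sqrt{lk}\,P_{l-1}(y).$$

For $d\ge2$, take $l=\lfloor d/2\rfloor$ and $Q=(P_{l-1}+P_l)^2$. This gives $\gamma\le k/(k+\sqrt{lk})$. For $d=1$, use $\gamma\le\mathbb E\min\{N,k\}/k=1-e^{-k}k^k/k!$. Both bounds have the claimed order.

*Step 2: a fractional allowance.* For the upper bound, let $\kappa=K\sqrt{d/k}$, where $K\ge7$ is a large absolute constant. We may assume $\kappa\le24^{-4}$, since otherwise the claim holds with $c_2=24^4K$. Define

$$r_j=(1+\kappa)k-\sum_{l<j}p_l,\qquad\delta_j=\kappa(k/r_j)^{3/4},\qquad\beta_j=\frac{1-\delta_j}{r_j}.$$

Then $r_j\ge\kappa k\ge d$, $\delta_j\le\kappa^{1/4}\le1/24$, and $r_j\delta_j\ge\kappa^2k\ge49$. Put

$$S_i=k\exp\Big(-\sum_{j<i}\beta_jZ_j\Big),\qquad\bar g_i=(1-e^{-\beta_i})S_i.$$

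Since $Z_i\bar g_i=S_i-S_{i+1}$, we have $\sum_iZ_i\bar g_i\le k$ on every realization.

Because $r_j-r_{j+1}=p_j\le1$, comparison with integrals gives

$$\sum_{j<i}\frac{p_j}{r_j}\le\log\frac{r_1}{r_i},\qquad\sum_{j<i}\frac{p_j}{r_j^2}\le\frac1{r_i},\qquad\sum_{j<i}\frac{p_j\delta_j}{r_j}\ge\frac43(\delta_i-\kappa)-\frac1{r_i}.$$

Let $U_i=\sum_{j<i}\beta_j(Z_j-p_j)$. Using $1-e^{-\beta}\ge\beta e^{-\beta}$ and $\log(1-\delta_i)\ge-\delta_i-\delta_i^2$, we obtain

$$\log\bar g_i+U_i\ge\frac{\delta_i}3-\delta_i^2-\frac2{r_i}-\frac{7\kappa}3\ge\frac{\delta_i}4-3\kappa.\tag{D.1}$$

*Step 3: the allowance is rarely too small.* Let $\gamma'=e^{-3\kappa}$ and $\theta=\sqrt{dr_i}$. By (D.1),

$$(\gamma'-\bar g_i)_+\le(U_i-\delta_i/4)_+\le\theta^{-1}e^{\theta(U_i-\delta_i/4)}.$$

Apply Lemma B.1(ii) with $\nu=\mu$ equal to the law of $Z_1,\dots,Z_{i-1}$ and with $f_j=\theta\beta_jZ_j$. Here $[f]\le1$ and $\sum_j\log z_j\le\theta\sum_j\beta_jp_j+d$. For $q$ of degree at most $d$, this gives $\mathbb E[|q|e^{\theta U_i}]\le(eC)^d\|q\|$.

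With $y=(k/r_i)^{1/4}\ge1/2$, we have $\theta\delta_i=Kdy$. For $K$ large enough, therefore,

$$\mathbb E[|q|(\gamma'-\bar g_i)_+]\le\frac{y^2(eC)^de^{-Kdy/4}}{\sqrt{dk}}\,\|q\|\le\kappa\|q\|.\tag{D.2}$$

*Step 4: exact neutrality and rounding.* Set $\gamma=\gamma'-\kappa\ge1-4\kappa$. By (D.2),

$$\mathbb E[q_+\min\{\gamma',\bar g_i\}]\ge\gamma'\mathbb Eq_+-\kappa\|q\|=\gamma\,\mathbb Eq_+-\kappa\,\mathbb Eq_-\ge\gamma\,\mathbb Eq.$$

The left side is the maximum of $\mathbb E[gq]$ over functions $g$ of $Z_1,\dots,Z_{i-1}$ with $0\le g\le\min\{\gamma',\bar g_i\}$. These functions form a compact convex set. By the separating hyperplane theorem, one of them, $g_i$, satisfies $\mathbb E[g_iq]=\gamma\,\mathbb Eq$ for all $q$ of degree at most $d$.

Finally, use systematic sampling (Madow, 1949). Draw $V$ uniformly from $[0,1)$, and set

$$A_i=\Big\lfloor V+\sum_{j\le i}Z_jg_j\Big\rfloor-\Big\lfloor V+\sum_{j<i}Z_jg_j\Big\rfloor.$$

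This rule is sequential and satisfies $A_i\le Z_i$ and $\sum_iA_i\le k$. Given all covariates, it treats applicant $i$ with probability $Z_ig_i$. Given her own covariates and those of any $d$ others, the probability is therefore $\gamma Z_i$. $\square$
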